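# The Gain from Third Order Linear Discriminants When Third Moments Are Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones's third order method for choosing a linear discriminant supposes that three moments determine the distribution of each discriminant. This note shows that the supposition, applied to all linear functions on $R^d$, leaves little to gain in the case Jones solves explicitly. If covariances and third moments are diagonal, and the two largest absolute coordinate skewnesses in each class are comparable, then no linear discriminant improves on the error of the second order solution by more than $O(d^{-1/2})$. Examples show that this order is exact. A weaker restriction on the distributions is proved for arbitrary third moments.

## Contents

I. Introduction
II. Necessary Conditions on Third Order Distributions
III. Some Examples of Third Order Distributions
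IV. Bounds for the Optimal Linear Discriminant
Footnotes
References

## I. Introduction

Let $X_1$ and $X_2$ be random vectors in $R^d$, $d\ge2$, describing two classes with prior probabilities $\alpha$ and $1-\alpha$. We assume finite third moments, nonsingular covariances, and $EX_1=0\ne EX_2$. A linear discriminant $a\cdot x$ is normalized by $a\cdot EX_2=1$. Its variances in the two classes are $w(a)$ and $z(a)$, and its error is

$$e(a)=\inf_t\big[\alpha P(a\cdot X_1>t)+(1-\alpha)P(a\cdot X_2\le t)\big].$$

**Def. 1** A *second order candidate* is a critical point of $\beta w+(1-|\beta|)z$ on the hyperplane $a\cdot EX_2=1$, for some $\beta\in[-1,1]$. The *gain* is the infimum of $e$ over these candidates minus its infimum over the whole hyperplane.

The search over $\beta$ goes back to Anderson and Bahadur [1] and Peterson and Mattson [2]. Jones [3] extended it to $k$ moments, assuming that these moments determine the distribution of each discriminant. For $k=3$ he gave an explicit solution when all mixed central moments of orders two and three vanish. We ask how large the gain can be when his assumption is true, in the following form (see Footnote 1).

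**Def. 2** A random vector $X$ is *third order* if the law of $a\cdot(X-EX)$ depends on $a\in R^d$ only through its variance and third moment.

With the variance alone, this property characterizes the elliptical laws; see Chamberlain [4], and [5] for normalized $a$. Third order vectors were constructed by Simaan [6] and by Mencía and Sentana [7]. Their examples have one factor: after standardization, the law is invariant under all orthogonal maps fixing an axis. Such examples do not cover Jones's case of several separately skewed coordinates. We know of no earlier bound for that case.

The obvious choice of characteristic function there is $\exp(-|a|^2/2-i\sum\gamma_ja_j^3/6)$, which Marcinkiewicz's theorem [8] rules out. It can nevertheless be repaired in every finite dimension. The obstruction is therefore quantitative, as in the finite form of Schoenberg's theorem [9]. Stability versions of Marcinkiewicz's theorem such as [10] assume an analytic characteristic function with a zero-free region. We assume no moments beyond the third, although we borrow from that subject the combination of a ridge inequality with the maximum principle.

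In II we prove that, for a third order vector with diagonal third moments whose two largest skewnesses are comparable, all standardized projections are within $O(d^{-1/2})$ of one symmetric law. For arbitrary third moments we obtain $O(d^{-1/4})$ on a subspace of codimension at most two inside any subspace of fixed dimension. In III we construct vectors attaining the order $d^{-1/2}$. In IV we show that, under the diagonal assumptions, the largest possible gain has exactly this order.

## II. Necessary Conditions on Third Order Distributions

In this section $X$ is third order and standardized to mean zero and identity covariance. Put $c(a)=E(a\cdot X)^3$. Def. 2 says that the characteristic function of $X$ is a function of $|a|^2$ and $c(a)$.

Call $a$ *null* if $c(a)=0$. Since $c$ is odd, every plane through the origin contains a null unit vector. All null unit vectors give the same symmetric distribution function $G$. For $|a|=1$ let

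$$\Delta(a)=\sup_x|P(a\cdot X\le x)-G(x)|.$$

The letter $C$ denotes absolute constants, not always the same.

**Theorem 1** Let $H$ and $W$ be orthogonal subspaces, $\dim W=N\ge1$, such that $c(a+v)=c(a)$ for $a\in H$, $v\in W$. Suppose $H$ contains vectors $b,u$ of length at most one with

$$c(sb+yu)=\delta(As^3+3sy^2)\quad\text{for all } s,y,\qquad \delta\ne0,\quad |A|\le1. \tag{1}$$

Then every unit vector $a\in H$ satisfies

$$\Delta(a)\le \frac{C}{\sqrt N}\Big(1+\Big|\frac{c(a)}{\delta}\Big|\Big).$$

The proof continues a truncated characteristic function to complex values of $c$ and bounds it on a disc of radius comparable to $|\delta|\sqrt N$. It must then vary slowly with $c$.

We begin with some normalizations. We may take $N$ large, since $\Delta\le1$. Only the form of the characteristic function will be used, and this form survives the addition of a small independent isotropic normal vector. A bound on $\Delta$ passes to weak limits, so we may assume that $X$ has a density.

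Next transfer a plane from $W$ to $H$. If $\Gamma$ is the Gram matrix of $b,u$, then $2I-\Gamma$ is the Gram matrix of two vectors in that plane. Adding these to $b,u$ and dividing by $\sqrt2$ makes $b,u$ orthonormal, and multiplies $\delta$ by $2^{-3/2}$. Finally, rescale the form $c$ so that $\delta=1$.

Let $n=\lfloor (N-2)/5\rfloor$. In the remainder of $W$ choose orthogonal subspaces $W_1,W_2$ of dimensions $n,4n$, and fix a unit vector $v_0\in W_1$. With subspaces as subscripts denoting orthogonal projections, put

$$H_1=H\oplus W_1,\qquad \sigma=|X_{W_2}|/\sqrt{4n},\qquad Z=X_{H_1}/\sigma .$$

We use two facts.

(A) If $a,a'\in H_1$ have the same length and the same value of $c$, then $(a\cdot Z,\sigma)$ and $(a'\cdot Z,\sigma)$ have the same law. Indeed, $ta+v$ and $ta'+v$ have the same length and the same value of $c$ for all real $t$ and all $v\in W_2$.

(B) If $c$ vanishes on a subspace $H_0\subset H_1$, then $X_{H_0\oplus W_2}$ is spherically symmetric. Hence $Z_{H_0}$ has the law of $g/\tau$, where $g$ is standard normal in $H_0$ and $4n\tau^2$ is an independent $\chi^2_{4n}$ variable.

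Write $\|\cdot\|$ for the $L^{2n}$ norm. Since $Eg_1^{2n}\le(2n)^n$ and $E\tau^{-2n}\le2^n$, (B) gives

$$\|a\cdot Z\|\le2\sqrt n\,|a|\qquad\text{for null } a\in H_1. \tag{2}$$

Put $U=u\cdot Z$, $V=Z_{W_1}$ and $B=\{U^2+|V|^2\le4n\}$. By (B), $(U,V)$ is spherically symmetric in $R^{n+1}$. Chi-square tail bounds give an absolute $\kappa>0$ with

$$P(B^c)+P(|V|^2<n/4)\le Ce^{-\kappa n}. \tag{3}$$

**Lemma 1** For every $a\in H_1$, $\ \|a\cdot Z\|\le C\sqrt n\,(|a|+|c(a)|^{1/3})$.

**Proof** Fix $L>0$ and let $\nu(a)=\|\min(|a\cdot Z|,L)\|$. This function is even and subadditive, and it tends to zero with $a$.

If $a,a'\in H$ and $c(a)=c(a')$, add a vector of $W_1$ to the shorter one to equalize their lengths. Then (A) and (2) give

$$\nu(a)\le\nu(a')+2\sqrt n\max(|a|,|a'|). \tag{4}$$

Let $p=b+u$. Then $c(p)=A+3\ge2$, and $c(b)=c(\theta p)$ for a number $\theta$ with $|\theta|\le2^{-1/3}$. By (2) and (4),

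$$\nu(sp)\le\nu(sb)+2\sqrt n|s|\le\nu(\theta sp)+5\sqrt n|s|.$$

Iteration gives $\nu(sp)\le25\sqrt n|s|$. For $a\in H$, apply (4) with $a'$ the multiple of $p$ satisfying $c(a')=c(a)$. A component in $W_1$ is covered by (2). Now let $L\to\infty$. ∎

Let $T(\zeta)=\sum_{j<n}(i\zeta)^j/j!$. Fix a measurable complex function $h$ with $|h|\le1$.

**Lemma 2** There is a polynomial $Q$ such that

$$E[h(\sigma)T(a\cdot Z)]=Q(a\cdot a,c(a))$$

for every $a$ in the complexification of $H_1$. Here the dot product is bilinear.

**Proof** The left side is a polynomial in $a$, by Lemma 1. For real $a$ it depends only on $|a|^2$ and $c(a)$, by (A). At $a=b+yu+\rho v_0$ it is therefore even in $y$ and in $\rho$. So it is a polynomial $Q$ in $|a|^2=1+y^2+\rho^2$ and $c(a)=A+3y^2$.

By (A), the identity then holds for all real $a\in H_1$ with $c(a)>A$ and $|a|^2>1+(c(a)-A)/3$. These form a nonempty open set, so it is a polynomial identity. ∎

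**Lemma 3** There is an absolute $\varepsilon>0$ with the following property. If $r=\varepsilon\sqrt n$, $0\le t\le r$, and $z$ is complex with $|z|\le2r^3$, then

$$|Q(t^2,z)|\le C\exp\big(-t^2/8+C|z|/\sqrt n\big).$$

**Proof** Each vector $a$ used below is a combination of $b$, $u$ and a unit vector of $W_1$, with coefficients of modulus at most $2r$. Lemma 1 gives a constant $C_1$, independent of $\varepsilon$, such that

$$\|a\cdot Z\|\le C_1\varepsilon n,\qquad \big(E|T(a\cdot Z)|^2\big)^{1/2}\le e^{C_1\varepsilon n}. \tag{5}$$

*Step 1: a crude bound on the disc.* Take $a=rb+yu+\rho v_0$ with $y^2=(z-Ar^3)/(3r)$ and $\rho^2=t^2-r^2-y^2$. Then $|y|\le r$, $|\rho|\le\sqrt2\,r$, $a\cdot a=t^2$ and $c(a)=z$. Hence

$$|Q(t^2,z)|\le e^{C_1\varepsilon n}. \tag{6}$$

*Step 2: a better bound on the real diameter.* Every $x\in[-2r^3,2r^3]$ equals $As^3-3sr^2$ for some $s\in[-r,r]$, and then $|s|\le|x|/(2r^2)$. Take

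$$a=sb+iru+\lambda\theta,\qquad \lambda=\sqrt{r^2+t^2-s^2},$$

with $\theta$ a unit vector of $W_1$. Then $a\cdot a=t^2$ and $c(a)=x$.

By (3), (5) and the Cauchy–Schwarz inequality, $B^c$ contributes at most $Ce^{C_1\varepsilon n-\kappa n/2}$ to the expectation in Lemma 2. On $B$ we have $|\operatorname{Im}(a\cdot Z)|=r|U|\le2\varepsilon n$. Since

$$|e^{i\zeta}-T(\zeta)|\le|\zeta|^ne^{|\operatorname{Im}\zeta|}/n!,$$

replacing $T(\zeta)$ by $e^{i\zeta}$ on $B$ costs at most $(eC_1\varepsilon)^ne^{2\varepsilon n}$. For small $\varepsilon$ both errors are at most $Ce^{-\kappa n/4}$.

Average over uniform $\theta$, and only then take absolute values. This gives

$$|Q(t^2,x)|\le E\big[e^{-rU}|\omega(\lambda^2|V|^2)|;B\big]+Ce^{-\kappa n/4}, \tag{7}$$

where $\omega(y)$ is the average of $\cos(\sqrt y\,\theta\cdot v_0)$.

Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{n/2-1}$. We use the classical facts [11, Ch. XV]

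$$\omega(y)=\prod_k(1-y/j_k^2),\qquad \sum_k j_k^{-2}=\frac1{2n},\qquad j_1>\frac n2-1\ge\frac n4 .$$

They show that on $[0,n^2/32]$ we have $0<\omega\le1$ and $1/(2n)\le-(\log\omega)'\le1/n$. If $\varepsilon\le1/16$, this interval contains $(r^2+t^2)|V|^2$ on $B$. Consequently, on $B$,

$$0<\omega(\lambda^2|V|^2)\le\omega(r^2|V|^2)\exp\Big(4s^2-\frac{t^2|V|^2}{2n}\Big).$$

The function $\psi(U,V)=e^{-rU}\omega(r^2|V|^2)$ is harmonic on $R^{n+1}$, being an average of the harmonic functions $e^{-rU+ir\theta\cdot V}$. Spherical symmetry and the mean value property give

$$E[\psi;B]=P(B)\le1.$$

Also $0<\psi\le e^{2\varepsilon n}$ on $B$. Split the expectation in (7) according to whether $|V|^2\ge n/4$, and use (3). As $t^2\le\varepsilon^2n$, for small $\varepsilon$ we obtain

$$|Q(t^2,x)|\le e^{4s^2}\big(e^{-t^2/8}+Ce^{2\varepsilon n-\kappa n}\big)+Ce^{-\kappa n/4}\le Ce^{4s^2-t^2/8}. \tag{8}$$

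*Step 3: the maximum principle.* Let $f(\xi)=e^{t^2/8}Q(t^2,2r^3\xi)$. For small $\varepsilon$, (6) gives $|f|\le e^n$ on the unit circle. Since $|s|\le r|\xi|$, (8) gives $|f(\xi)|\le Ce^{n\xi^2}$ on $[-1,1]$.

The real part of $\xi^2-2i\xi$ equals $\xi^2$ on the diameter and is at least one on the upper semicircle. Thus $f(\xi)e^{-n(\xi^2-2i\xi)}$ is bounded by $C$ on the boundary of the upper half disc, and hence inside it. On the lower half disc use $\xi^2+2i\xi$. It follows that $|f(\xi)|\le Ce^{3n|\xi|}$. This is the assertion, since $n|\xi|=|z|/(2\varepsilon^3\sqrt n)$. ∎

**Proof of Theorem 1** Use Schwarz's lemma for $|z|\le2\varepsilon^3\sqrt n$ and the triangle inequality for larger $|z|$. Throughout the range of Lemma 3 this gives

$$|Q(t^2,z)-Q(t^2,0)|\le \frac{C|z|}{\sqrt n}\exp\big(-t^2/8+C|z|/\sqrt n\big). \tag{9}$$

Let $a\in H$ be a unit vector, $K=1+|c(a)|$, and $t_0=\varepsilon_1\sqrt n/K$, where $\varepsilon_1$ is a sufficiently small absolute constant. For $0\le t\le t_0$, (9) applies to $z=t^3c(a)$, and its exponent is at most $-t^2/16$.

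By Lemma 1, the expected Taylor remainders at $ta\cdot Z$ and $tv_0\cdot Z$ are at most $(CKt\sqrt n)^n/n!\le(t/t_0)^n$. All these bounds are uniform in $h$. Taking the supremum over $h$ gives

$$E\,\Big|E\big[e^{ita\cdot Z}-e^{itv_0\cdot Z}\,\big|\,\sigma\big]\Big|\le\frac{CK}{\sqrt n}t^3e^{-t^2/16}+2(t/t_0)^n. \tag{10}$$

We now use Esseen's inequality [12, Ch. V]. If two laws have characteristic functions $f_1,f_2$, and the second has density at most $M$, then their distribution functions differ by at most

$$C\int_0^{t_0}|f_1-f_2|\,\frac{dt}t+\frac{CM}{t_0}.$$

Apply this to $a\cdot Z$ and $v_0\cdot Z$ conditionally on $\sigma$. Given $\sigma$, the vector $V$ is spherically symmetric. A coordinate of a uniform unit vector in $R^n$ has density at most $\sqrt n$, so we may take $M=E[\sqrt n/|V|\mid\sigma]$. By (B), $EM\le2$.

Multiplying both variables by $\sigma$ does not change their conditional distance. Taking expectations and using (10), we find

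$$\Delta(a)\le \frac{CK}{\sqrt n}+\frac Cn+\frac C{t_0}\le\frac{CK}{\sqrt n}.\qquad∎$$

**Corollary 1** Suppose $c(a)=\sum\gamma_ja_j^3$, with $|\gamma_1|\ge|\gamma_2|\ge\cdots\ge|\gamma_d|$. If $\gamma_2\ne0$, every unit vector satisfies

$$\Delta(a)\le\frac C{\sqrt d}\Big(1+\Big|\frac{c(a)}{\gamma_2}\Big|\Big)\le\frac{2C}{\sqrt d}\Big|\frac{\gamma_1}{\gamma_2}\Big|.$$

Whatever the $\gamma_j$, we have $\Delta(a)\le 2C/\sqrt d$ when $a_1=0$.

**Proof** We may assume $d\ge4$. Let $H$ be spanned by the coordinate vectors $e_1,e_2$. Let $W$ be spanned by one null unit vector from each of the coordinate planes $(3,4),(5,6),\dots$, so that $N=\lfloor d/2\rfloor-1$.

With $\rho=(\gamma_2/\gamma_1)^{1/3}$, the vectors $b=(\rho e_1+e_2)/2$ and $u=(\rho e_1-e_2)/2$ satisfy (1) with $A=1$ and $\delta=\gamma_2/4$. Every value of $c$ on the unit sphere lies in $[-|\gamma_1|,|\gamma_1|]$, and so is taken on the unit circle of $H$. Theorem 1 gives the first claim.

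If $a_1=0$, then $|c(a)|\le|\gamma_2|$. This gives the second claim, which is trivial when $\gamma_2=0$. ∎

Theorem 1 also restricts vectors whose third moments have no special form.

**Theorem 2** Let $X$ be any standardized third order vector in $R^d$. Every subspace $S$ of dimension $m$ contains a subspace of dimension at least $m-2$ whose unit vectors all satisfy $\Delta(a)\le C(2^m/d)^{1/4}$.

**Proof** We may assume that $d/2^m$ is large. Write $c(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $c$.

*Construction of $W$.* The vectors $v\perp S$ with $c(S,S,v)=0$ form a space of dimension at least $d-m(m+3)/2$.

Any quadratic form is a multiple of $|v|^2$ on a subspace of at least half the dimension. To see this, pair eigenvectors on opposite sides of a median eigenvalue, and choose in each resulting plane a unit vector giving the median value. Keep the middle eigenvector if there is one. Apply this successively to $c(a,v,v)$ for $a$ in a basis of $S$. We obtain a space of dimension $D\ge2^{-m}d-2$ on which $c(a,v,v)=\ell(a)|v|^2$, with $\ell$ linear on $S$.

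If $N(N+1)/2<D$, this space contains an $N$-dimensional subspace $W$ on which $c$ vanishes. The argument is of the type used in [13]. On the product of $N$ real projective spaces $RP^{D-1}$, the expressions

$$v_i\cdot v_j\quad(i<j),\qquad c(v_i,v_j,v_k)\quad(i\le j\le k)$$

are sections of line bundles. Their first Stiefel–Whitney classes are $x_i+x_j$ and $x_i+x_j+x_k$ in $\mathbb F_2[x_1,\dots,x_N]/(x_1^D,\dots,x_N^D)$. None of these linear forms is zero, and each $x_i$ occurs in $N(N+1)/2<D$ of them. Their product is therefore nonzero, so the sections have a common zero. This is an orthonormal basis of the required $W$.

We may take $N\ge\sqrt{d/2^m}$. With $H=\ker\ell\subset S$ we have $c(a+v)=c(a)$ for $a\in H$, $v\in W$.

*Construction of $b$ and $u$.* If $c$ vanishes on $H$, the subspace $H$ will do. Otherwise let $a_*$ maximize $c$ on the unit sphere of $H$, with value $M>0$. We show that $H\cap a_*^\perp$ will do. Let $a$ be a unit vector in it, with $g=c(a)\ne0$. Maximality gives

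$$c(xa_*+ya)=Mx^3+3pxy^2+gy^3,\qquad |g|\le M.$$

Averaging over $(x,y)=(1/2,\pm\sqrt3/2)$ shows that $|p|\le M$ also. Put $\tau=\max(|p/M|^{1/2},|g/M|^{1/3})\in(0,1]$. Then $c(x\tau a_*+a)=M\tau^3F(x)$, where

$$F(x)=x^3+3p'x+g',\qquad\max(|p'|,|g'|)=1.$$

The largest modulus $\rho$ of a root of $F$ lies in $[1,2]$, and the roots sum to zero. Some real root $x_0$ has $F_0:=F'(x_0)\ge\rho^2$. If all roots are real, take one of largest modulus; the other two lie weakly on the opposite side of zero. Otherwise the roots are $x_0$ and $-x_0/2\pm i\eta$, and $F_0=9x_0^2/4+\eta^2\ge\rho^2$.

Set $u_0=x_0\tau a_*+a$ and $b_0=\tau a_*-3x_0u_0/(2F_0)$. Completing the square gives

$$c(sb_0+2yu_0)=M\tau^3\Big[\Big(1-\frac{9x_0^2}{4F_0}\Big)s^3+4F_0sy^2\Big].$$

Thus $b=b_0/5$ and $u=2u_0/5$ have length at most one and satisfy (1), with $|A|\le15/16$ and $\delta=4F_0M\tau^3/375\ge|g|/100$. Theorem 1 gives $\Delta(a)\le C/\sqrt N$. ∎

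## III. Some Examples of Third Order Distributions

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 3** If $\max|\gamma_j|\le1/(200\sqrt d)$, there is a standardized third order vector $X$ in $R^d$ with $c(a)=\sum\gamma_ja_j^3$. Its nonzero projections have continuous densities. Uniformly in $x$ and in unit vectors $a$,

$$P(a\cdot X\le x)=\Phi(x)+\tfrac16c(a)(1-x^2)\varphi(x)+O(1/d). \tag{11}$$

**Proof** Let $p_\gamma$ be the real function on the line with Fourier transform $\exp(-t^2/2-i\gamma t^3/6)$. For $\gamma>0$, moving the inversion contour to $\operatorname{Im}t=1/\gamma$ gives

$$p_\gamma(x)=(2/\gamma)^{1/3}\,e^{x/\gamma+1/(3\gamma^2)}\,\mathrm{Ai}\Big((2/\gamma)^{1/3}\big(x+\tfrac1{2\gamma}\big)\Big).$$

The Airy function is positive on $[0,\infty)$, and $p_{-\gamma}(x)=p_\gamma(-x)$. Hence $p_\gamma(x)>0$ whenever $|\gamma x|\le1/2$.

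Let $R=50\sqrt d$, suppose $|\gamma'_j|\le1/(2R)$, and put $p(x)=\prod p_{\gamma'_j}(x_j)$. Then $p>0$ for $|x|\le R$. For $|x|\ge R$, shift the inversion contour by $-i\theta$, where $\theta=Rx/|x|$. Since $|\gamma'_j\theta_j|\le1/2$,

$$|p(x)|\le\frac{\exp\big(-\theta\cdot x+|\theta|^2/2+\sum\gamma'_j\theta_j^3/6\big)}{\prod\sqrt{2\pi(1+\gamma'_j\theta_j)}}\le e^{7R^2/12-R|x|}\le e^{-R|x|/3}.$$

So $p+k\ge0$ everywhere, where $k(x)=e^{-R|x|/3}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and therefore

$$\eta:=\int k\le(2\pi e/d)^{d/2}\,d!\,(3/R)^d\le4^{-d}.$$

Let $Y$ have density $(p+k)/(1+\eta)$. Since $k$ is radial, the characteristic function of $Y$ depends only on $|a|^2$ and $\sum\gamma'_ja_j^3$. It is integrable along every line through the origin, so the projections have continuous densities.

Under the density $k/\eta$, each coordinate has variance $9(d+1)/R^2<1$. Hence $Y$ has mean zero and covariance $s^2I$, where $1/(1+\eta)\le s^2\le1$ and $s$ does not depend on the $\gamma_j'$. Choose $\gamma'_j=(1+\eta)s^3\gamma_j$, which is admissible. Then $X=Y/s$ has the required moments.

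For unit $a$, the distribution function of $a\cdot Y$ is within $O(\eta)$ of that of the signed density $p_\gamma$ with $\gamma=\sum\gamma'_ja_j^3$. The Fourier transform of $p_\gamma$ differs from $e^{-t^2/2}(1-i\gamma t^3/6)$ by at most $\gamma^2t^6e^{-t^2/2}/72$. Fourier inversion gives (11), because $\gamma^2=O(1/d)$ and $1-s=O(\eta)$. ∎

Take $|\gamma_1|=1/(200\sqrt d)$ and $x=0$ in (11). Then $\Delta(e_1)\ge\varphi(0)/(1200\sqrt d)-O(1/d)$. Thus the order $d^{-1/2}$ in Corollary 1 is exact for every fixed ratio $\gamma_1/\gamma_2$, whether two coordinates are skewed or all of them.

The skewnesses themselves need not be small. Multiplying $X$ by an independent positive variable $\xi$ with $E\xi^2=1$ preserves Def. 2 and multiplies $c$ by $E\xi^3$, which can be any number at least one. Hence every list $\gamma_1,\dots,\gamma_d$ occurs, and Corollary 1 cannot be obtained by bounding the skewnesses.

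The condition $\gamma_2\ne0$ is needed. A fixed skewed variable followed by $d-1$ independent normal coordinates is third order, and its $\Delta(e_1)$ is positive and independent of $d$.

Nor can the diagonal assumption be replaced by merely excluding one-factor laws. Let $d\ge5$. Take independent $\xi,g,g'$, where $\xi$ is standard exponential and $g,g'$ are standard normal in $R^2$ and $R^{d-3}$. Put

$$Y=\big(|g|^2/2-\xi,\ \sqrt{2\xi}\,g,\ \sqrt{2\xi}\,g'\big).$$

At $a=(x,y,v)$, conditioning on $\xi$ gives

$$Ee^{ia\cdot Y}=\frac1{1-ix}\Big(1+ix+\frac{|y|^2}{1-ix}+|v|^2\Big)^{-1}=\frac1{1+|a|^2-ix|v|^2}.$$

So $Y/\sqrt2$ is standardized and third order, with $c$ proportional to $x|v|^2$. It has asymmetric projections whose laws do not depend on $d$. For a one-factor law, $c$ has the form $\ell(a)(A\ell(a)^2+A'|a|^2)$ with $\ell$ linear. A nonzero quadratic factor of this form has rank $1$, $d-1$ or $d$, whereas $|v|^2$ is irreducible over the reals and has rank $d-3$.

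## IV. Bounds for the Optimal Linear Discriminant

We return to the two classes of I. As in Jones's explicit solution, suppose that all mixed central moments of orders two and three vanish in each class. The *skewness ratio* of a class is its largest absolute coordinate skewness divided by the second largest. We set it equal to one if all skewnesses vanish.

**Theorem 4** Under these assumptions, if both classes are third order and have skewness ratio at most $K$, the gain is at most $CK/\sqrt d$. The constant does not depend on the priors, the means, the variances or the size of the skewnesses.

**Proof** Standardize each class and apply Corollary 1, obtaining distribution functions $G_1,G_2$. (For a class with no skewness, $\Delta=0$.) The error of any normalized $a$ at threshold $t$ is within $CK/\sqrt d$ of

$$e_0(a,t)=\alpha\Big[1-G_1\Big(\frac t{\sqrt{w(a)}}\Big)\Big]+(1-\alpha)\,G_2\Big(\frac{t-1}{\sqrt{z(a)}}\Big).$$

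Given $a$ and $t$, choose a normalized $a'$ as follows.

- If $t<0$, maximize $w$ subject to $z\le z(a)$.
- If $0\le t\le1$, minimize $w$ subject to $z\le z(a)$.
- If $t>1$, maximize $z$ subject to $w\le w(a)$.

Each feasible set is compact and contains $a$. Monotonicity of $G_1$ and $G_2$ gives $e_0(a',t)\le e_0(a,t)$.

At $a'$ the gradients of $w$ and $z$ along the normalizing hyperplane are linearly dependent, for otherwise $(w,z)$ would be an open map near $a'$. The dependence can be scaled to have coefficients $\beta$ and $1-|\beta|$. So $a'$ is a second order candidate, and its error exceeds that of $(a,t)$ by at most $2CK/\sqrt d$. ∎

**Theorem 5** There is an absolute $\kappa>0$ such that, for every sufficiently large $d$, some pair of classes satisfies the assumptions of Theorem 4 with $K=1$ and has gain at least $\kappa/\sqrt d$. The projections of both classes lie in a single family of continuous densities parametrized by three moments.

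**Proof** Let $\gamma=1/(200\sqrt d)$, and take $X$ from Theorem 3 with $c(a)=\gamma(a_1^3-a_2^3)$. Put $\alpha=1/2$ and

$$X_1=1200\,d\,X,\qquad X_2=(1,\dots,1)+\operatorname{diag}(1,1,2,\dots,2)\,X.$$

Every centered projection of either class is a projection of $X$. This proves the last assertion, and both skewness ratios are one.

Let $\hat a=a/|a|$ and divide the discriminant by $1200\,d\,|a|$. In class 1 it becomes $\hat a\cdot X$. In class 2 it has mean

$$\mu=\frac\gamma{6\sqrt d}\sum\hat a_j$$

and variance at most $d^{-2}$. By Chebyshev's inequality it then lies within $d^{-2/3}$ of $\mu$, except with probability at most $d^{-2/3}$.

Thresholds above $\mu+d^{-2/3}$ therefore have error at least $\frac12-d^{-2/3}$. By (11), all other thresholds have error at least $\frac12P(\hat a\cdot X>\mu)-O(d^{-2/3})$, and the threshold $\mu-d^{-2/3}$ attains this value up to $O(d^{-2/3})$. Using (11) again, we have uniformly in $a$

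$$e(a)=\frac14-\frac{\gamma\varphi(0)}{12}J(\hat a)+O(d^{-2/3}),\qquad J(\hat a)=\hat a_1^3-\hat a_2^3+\frac1{\sqrt d}\sum\hat a_j .$$

The form $\beta w+(1-|\beta|)z$ has matrix $\operatorname{diag}(q_1,q_1,q_2,\dots,q_2)$, where $q_1$ and $q_2$ are not both zero. At a critical point,

$$q_1a_1=q_1a_2=q_2a_3=\dots=q_2a_d.$$

If $q_1\ne0$, then $a_1=a_2$ and $J\le1$. If $q_1=0$, then $a_3=\dots=a_d=0$ and $J\le1+\sqrt{2/d}$. On the other hand, the direction

$$\hat a=\Big(\frac45,\ 0,\ \frac3{5\sqrt{d-2}},\dots,\frac3{5\sqrt{d-2}}\Big)$$

has $J\to64/125+3/5=1.112$. For large $d$ the gain is therefore at least $\gamma\varphi(0)/120$. ∎

Thus, for a bounded skewness ratio, the largest possible gain has order exactly $d^{-1/2}$ (see Footnote 2).

## Footnotes

(1) Jones states his assumption for normalized discriminants and a location family of densities. It implies Def. 2 whenever the family is also closed under multiplication of the variable by nonzero constants.

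To see this, standardize. Rescaling gives Def. 2 off one hyperplane, and if $c\equiv0$ continuity finishes the argument. Otherwise work on the unit sphere, where each level set $\{c=s\}$ is nowhere dense. Suppose two of its points are both limits of points with $c>s$. Any neighborhoods of the two contain points off the hyperplane with equal values of $c$, so by continuity the two points give the same law. The same holds for $c<s$. If both kinds of point occur, connectedness of the sphere supplies a point of both kinds.

We make no claim for families that are not closed under rescaling.

(2) We do not claim that the dependence on $K$ in Theorem 4 is optimal, nor that the exponent or the codimension in Theorem 2 is. The upper bounds concern classes that satisfy Def. 2 exactly. They do not limit the use of third moments as an approximation for other classes.
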